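\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}

\title[The optimal small cost condition]
{The Optimal Small Cost Condition in Zero-sum Risk-sensitive Games
for Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the ergodic risk-sensitive zero-sum game for a continuous time
Markov chain on a countable state space, with cost $r\ge0$, risk parameter
$\theta$ and Lyapunov condition $\Pi W\le-2\delta W+bI_C$. We show that
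$\theta\|r\|_\infty\le2\delta$ is the exact range in which this condition
guarantees a saddle point. In this range a Markov saddle point exists without
any irreducibility assumption. The minimizer has an optimal stationary
strategy, and so does the maximizer if he cannot change which states are
accessible. For every larger bound on the cost there is an irreducible game
with two actions per player that has no value in stationary strategies, and
another irreducible game that has no saddle point even in history dependent
strategies. For irreducible reversible chains, such as birth-death chains,
the stationary value and a Markov saddle point exist for every bounded cost.
\end{abstract}

\maketitle

\noindent
{\it Key words:} Risk-sensitive ergodic cost, small cost condition, reducible
chain, HJI equation, stationary strategy, saddle point.

\smallskip
\noindent
{\it 2020 Mathematics Subject Classification.} Primary 91A15, Secondary 93E20, 60J27.

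\section{Introduction}

This paper continues the work of Ghosh, Kumar and Pal \cite{GKP} on ergodic
risk-sensitive zero-sum games for continuous time Markov chains. Their main
result \cite[Theorem 4.4]{GKP} gives the value, a solution of the
Hamilton-Jacobi-Isaacs (HJI) equation and a stationary saddle point. It
assumes bounded rates, irreducibility under all stationary strategies, the
Lyapunov condition $\Pi_vW\le-2\delta W+bI_C$, and the small cost condition
$\theta\|r\|_\infty<\delta/2$.

The strongest later result that we know is due to Ghosh, Golui, Pal and
Pradhan \cite{GGPP}. They allow unbounded rates and
$\theta\|r\|_\infty<2\delta$, and also unbounded costs dominated by an
unbounded Lyapunov rate. They keep irreducibility, and add two hypotheses:
$\Pi_vW(i)$ is continuous in $v$, and some state jumps directly to every other
state under all actions. The corresponding control problem is treated in
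\cite{BP}, discrete time games in \cite{BG,BR,GGPP2}, and the field is
surveyed in \cite{BB}. Reducible models with finitely many states have been
handled by o-minimality \cite{AGGG,BGV}. It has long been known that the
optimality equation can fail for large risk parameters \cite{CF}, but this
does not decide whether saddle points exist.

We determine the best constant and remove irreducibility. If
$\theta\|r\|_\infty\le2\delta$, the game has a value, which may depend on the
state. The minimizer has an optimal stationary strategy, and the maximizer has
an optimal Markov strategy and $\epsilon$-optimal stationary ones
(Theorem \ref{main1}). If the maximizer cannot change which states are
accessible, there is a stationary saddle point. In the irreducible case we
obtain the whole conclusion of \cite[Theorem 4.4]{GKP}, without the two added
hypotheses of \cite{GGPP} (Theorem \ref{main2}). In fact the cost need only be
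small at infinity, and for irreducible reversible chains Theorem \ref{main1}
needs no smallness at all. In general, however, $2\delta$ cannot be replaced
by any larger number. Beyond it, the upper and lower values in stationary
strategies can differ, and the minimizer may have no optimal strategy of any
kind (Theorem \ref{sharp}).

We work with finitely supported subsolutions. This follows the
Collatz-Wielandt approach to nonlinear eigenvalues \cite{Nus,AGGG} and the
approximation by Dirichlet problems in \cite{BP,GGPP}. The need for memory in
countable games is known for other objectives \cite{KMST}. The point of our
examples is that it arises in geometrically ergodic games, arbitrarily close
to the threshold.

Section 2 sets up the game. Section 3 constructs a saddle point without
irreducibility, and Section 4 treats stationary saddle points and the HJI
equation. Section 5 contains the counterexamples and Section 6 some closing
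remarks.

\section{Problem Description}

The state space is $S=\{1,2,\dots\}$; a finite set is also allowed. Player $k$
has a compact metric action space $U_k$. Put $V_k=\mathcal P(U_k)$, with the
weak topology, $U=U_1\times U_2$ and $V=V_1\times V_2$. The rates
$\pi_{ij}(u)$ and the cost $r(i,u)\ge0$ are continuous in $u\in U$, with
$\pi_{ij}\ge0$ for $j\ne i$ and $\sum_j\pi_{ij}=0$. They are extended to
$v=(v_1,v_2)\in V$ by integration against $v_1\otimes v_2$. Let
$q_i=\max_u(-\pi_{ii}(u))$. Neither $q_i$ nor $r$ need be bounded in $i$. By
Dini's theorem, $\sum_j\pi_{ij}(v)$ converges uniformly in $v$.

An admissible strategy of player $k$ is a $V_k$-valued process $v_k(\cdot)$
that is predictable for the natural filtration of the state process $Y$. It is
Markov if it is a function of $(t,Y(t-))$, and stationary if it is a function
of $Y(t-)$. The three classes are $\cA_k\supset\cM_k\supset\cS_k$. The set
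$\cS_k=V_k^S$ is compact for pointwise convergence. A pair $v(\cdot)$ and an
initial state $i$ determine a law $P_i^v$ under which $Y$ jumps to
$j\ne Y(t-)$ with intensity $\pi_{Y(t-)j}(v(t))$; see \cite[Section 2]{GGPP}.
We assume that $Y$ does not explode under any pair. This is automatic if
$\sup_iq_i<\infty$ or if (A1) below holds.

We use the following notation.
\begin{itemize}
\item $\Pi_vf(i)=\sum_j\pi_{ij}(v)f(j)$ and $L_vf(i)=\Pi_vf(i)+r(i,v)f(i)$.
A stationary strategy in a subscript is evaluated at $i$.
\item $Hf(i)=\inf_{v_1\in V_1}\sup_{v_2\in V_2}L_{v_1,v_2}f(i)$. When
$L_vf(i)$ is continuous in $v$, for instance when $f$ is bounded, the extrema
are attained and may be interchanged \cite{Fan}.
\item For compact sets $\Gamma(i)\subset V_1$, $H_\Gamma$ is defined like $H$
with the infimum over $\Gamma(i)$. For $v_1\in\cS_1$ we write $H_{v_1}$ when
$\Gamma(i)=\{v_1(i)\}$.
\item $\cF$ is the set of nonzero, nonnegative, finitely supported functions
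on $S$, and $\tau_F$ is the exit time of $Y$ from a set $F$.
\end{itemize}

Let $\cL$ be any of $L_v$, $H$, $H_\Gamma$, $\sup_vL_v$. A
\emph{$\lambda$-subsolution} of $\cL$ is a function $\phi\ge0$ with
$\cL\phi\ge\lambda\phi$. The map $f\mapsto\cL f(i)+q_if(i)$ is order
preserving and positively homogeneous. This has two consequences.
\begin{itemize}
\item[(P1)] If $f\ge g$ and $f(i)=g(i)$, then $\cL f(i)\ge\cL g(i)$. In
particular, the subsolution inequality is automatic at the zeros of $\phi$.
\item[(P2)] A bounded supremum of $\lambda$-subsolutions is a
$\lambda$-subsolution.
\end{itemize}

\subsection{Ergodic Cost Criterion}
Replacing $r$ by $\theta r$, we take the risk parameter $\theta>0$ to be $1$.
Set
\[
I_T^v(i)=E_i^v\Big[e^{\int_0^Tr(Y(t),v(t))\,dt}\Big],\qquad
\rho^v(i)=\limsup_{T\to\infty}\frac1T\ln I_T^v(i).
\]
Player 1 minimizes $\rho^v$ and player 2 maximizes it. The upper value is
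$\overline\rho=\inf_{\cA_1}\sup_{\cA_2}\rho^{v_1,v_2}$, and it is called the
value if it equals $\sup_{\cA_2}\inf_{\cA_1}\rho^{v_1,v_2}$. A strategy is
$\epsilon$-optimal if it guarantees the value up to $\epsilon$, from every
initial state and against every admissible strategy. It is optimal if this
holds with $\epsilon=0$. A saddle point is a pair of optimal strategies.

For a stationary pair $v$, the state $j$ is accessible from $i$ if $j=i$ or a
path of positive rates leads from $i$ to $j$. In that case:
\begin{itemize}
\item[(P3)] $\rho^v(i)\ge\rho^v(j)$, because
$I^v_{T+1}(i)\ge P_i^v(Y(1)=j)\,I_T^v(j)$.
\item[(P4)] If $f\ge0$, $L_vf\le\lambda f$ and $f(i)=0$, then $f(j)=0$.
\end{itemize}
For $\lambda>0$ let $Z_\lambda^v(i)=\int_0^\infty e^{-\lambda t}I_t^v(i)\,dt$.
Since $I_t^v$ is nondecreasing in $t$,
\begin{equation}\label{laplace}
I_T^v(i)\le\lambda e^{\lambda T}Z_\lambda^v(i),\qquad\text{and}\qquad
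Z_\lambda^v(i)=\infty\ \Longrightarrow\ \rho^v(i)\ge\lambda .
\end{equation}
We say that an inequality involving $L_v$ holds \emph{along} an admissible
pair if it holds at the state $Y(t-)$ with $v=v(t)$.

\begin{lemma}\label{verify}
Let $\lambda>0$ and let $v(\cdot)$ be an admissible pair.

{\rm(a)} If $\phi\ge0$ is bounded and $L_v\phi\ge\lambda\phi$ along $v(\cdot)$
for $t_0<t\le T$, then
$\|\phi\|_\infty I_T^v(i)\ge e^{\lambda(T-t_0)-q_it_0}\phi(i)$.

{\rm(b)} If $f\ge0$, $F$ is finite and $L_vf+1\le\lambda f$ along $v(\cdot)$
while the state is in $F$, then
$E_i^v\int_0^{\tau_F}e^{\int_0^t(r-\lambda)ds}\,dt\le f(i)$.
\end{lemma}

\begin{proof}
For $g=\phi$ or $g=f$, put $X_t=e^{\int_0^t(r-\lambda)ds}g(Y(t))$. By Dynkin's
formula, for finite $F$ the process
\[
X_{t\wedge\tau_F}-\int_0^{t\wedge\tau_F}e^{\int_0^s(r-\lambda)}
\big(L_{v(s)}g-\lambda g\big)(Y(s))\,ds
\]
is a martingale. This gives (b). In (a) we may assume $I_T^v(i)<\infty$. The
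stopped process $X_{t\wedge\tau_F}$ is a submartingale on $[t_0,T]$, dominated
by $\|\phi\|_\infty e^{\int_0^Tr}$. Let $F\uparrow S$. The probability of no
jump up to time $t_0$ is at least $e^{-q_it_0}$, so
\[
\|\phi\|_\infty e^{-\lambda T}I_T^v(i)\ge E_i^vX_T\ge E_i^vX_{t_0}
\ge e^{-(\lambda+q_i)t_0}\phi(i).\qedhere
\]
\end{proof}

\subsection{Assumptions}
The Lyapunov condition of \cite{GKP} is the following.

\smallskip\noindent
{\bf(A1)} For some $b,\delta>0$, finite $C\subset S$ and $W\ge1$ with finite
sublevel sets, $\Pi_vW\le-2\delta W+bI_C$ for all $v\in V$.
\smallskip

We mostly use a weaker hypothesis. Let $\kappa_*$ be the infimum of the
numbers $\kappa\ge0$ for which there are $W\ge1$, $b>0$ and a finite nonempty
set $C$ with
\begin{equation}\label{L}
L_vW\le\kappa W+bI_C\qquad\text{for all }v\in V .
\end{equation}
This number plays the role of an essential spectral bound; compare \cite{Wu}.
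We assume throughout that $\kappa_*<\infty$. That is true for every bounded
cost, with $W=1$.

\smallskip\noindent
{\bf(A2)} Either $\kappa_*=0$, or $\overline\rho(i)>\kappa_*$ for every $i$.

\smallskip\noindent
{\bf(A3)} For each $v_1\in\cS_1$ and $i\in S$, the set of states accessible
from $i$ under $(v_1,v_2)$ is the same for all $v_2\in\cS_2$.
\smallskip

We call the game \emph{irreducible} if the chain is irreducible under every
stationary pair. This implies (A3).

\begin{remark}\label{small}
Under (A1), enlarging $C$ and $b$ shows that
\[
\kappa_*\le(r_\infty-2\delta)^+,\qquad
r_\infty:=\limsup_{i\to\infty}\max_ur(i,u).
\]
Hence \emph{(A1) and $\|r\|_\infty\le2\delta$ imply (A2)}, and
$r_\infty\le2\delta$ is already enough. By Jensen's inequality it is also
enough that $r_\infty-2\delta$ be smaller, at every state, than the upper
value of the risk-neutral ergodic game. Each of the two Lyapunov hypotheses in
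\cite[Assumption 2.2]{GGPP} gives $\kappa_*=0$.
\end{remark}

\begin{remark}\label{recurrent}
Under (A1), Dynkin's formula gives
$bE_i^v\int_0^TI_C(Y(t))\,dt\ge2\delta T-W(i)$. So an irreducible stationary
pair is positive recurrent, and its invariant probability $\mu$ satisfies
$\mu(C)\ge2\delta/b$.
\end{remark}

\section{Analysis of Ergodic Cost Criterion}

The candidate for the value is
\[
\Lambda(i)=\sup\{\lambda>0:\ H\phi\ge\lambda\phi\text{ for some }\phi\in\cF
\text{ with }\phi(i)>0\},
\]
with $\sup\emptyset=0$. The function $\Lambda$ is bounded. Indeed, scale such
a $\phi$ so that $\phi\le W$ with equality at some state. Then (P1) and
\eqref{L} give $\lambda\le\kappa+b$.

The first lemma is a form of the finite dimensional Collatz-Wielandt
theorem \cite{Nus}.

\begin{lemma}\label{alt}
Let the sets $\Gamma(i)$ be nonempty, let $F$ be finite and nonempty, and let
$\lambda>0$. Exactly one of the following holds.

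{\rm(i)} $H_\Gamma$ has a $\lambda$-subsolution $\phi\in\cF$ supported in $F$.

{\rm(ii)} There is $f$, positive on $F$ and zero elsewhere, with
$H_\Gamma f+1=\lambda f$ on $F$.
\end{lemma}

\begin{proof}
If both hold, scale $\phi$ so that $\phi\le f$ with equality at some $j\in F$.
Then (P1) gives $\lambda f(j)\le\lambda f(j)-1$, which is false.

Now let $q=\max_Fq_i$, $f_0=0$ and
$f_{k+1}=I_F\,(H_\Gamma f_k+qf_k+1)/(q+\lambda)$. The sequence increases. If
it is bounded, its limit satisfies (ii). Otherwise we use $f_k\le f_{k+1}$,
which says that $\lambda f_k\le H_\Gamma f_k+1$ on $F$. Any limit point of
$f_k/\|f_k\|_\infty$ then satisfies (i).
\end{proof}

Next we construct stationary strategies for player 2 that work for all initial
states at once.

\begin{lemma}\label{max}
For each $\epsilon>0$ there is $\sigma\in\cS_2$ with the following property.
If $\Lambda(i)>\epsilon$, there is $\phi\ge0$, vanishing at infinity, such
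that $\phi(i)>0$ and $L_{v_1,\sigma}\phi\ge(\Lambda(i)-\epsilon)\phi$ for all
$v_1\in V_1$. Consequently
\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac1T\ln\inf_{v_1\in\cA_1}I_T^{v_1,\sigma}(i)
\ge\Lambda(i)-\epsilon,\qquad i\in S.
\end{equation}
\end{lemma}

\begin{proof}
Take an integer $N$ with $N\epsilon>\sup\Lambda$, and put
$\lambda_l=(N-l)\epsilon$ for $1\le l<N$. Let $B_l$ be the union of the
supports of the $\lambda_l$-subsolutions of $H$ in $\cF$. These sets increase
with $l$, and $B_l\supset\{\Lambda>\lambda_l\}$.

Start with $B_0=\emptyset$ and $\phi_0=0$. Suppose $\phi_{l-1}$ has been
defined, with support $B_{l-1}$. For each $j\in B_l$ choose a
$\lambda_l$-subsolution $\chi_j\in\cF$ with $\chi_j(j)>0$. Its support is
finite, so we can scale it to have $\chi_j\le1/j$ on $S$ and
$\chi_j\le\phi_{l-1}$ on $B_{l-1}$. Put
$\phi_l=\phi_{l-1}\vee\sup_j\chi_j$. By induction and (P2), $\phi_l$ is a
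$\lambda_l$-subsolution of $H$. It vanishes at infinity, has support $B_l$,
and equals $\phi_{l-1}$ on $B_{l-1}$.

On $B_l\setminus B_{l-1}$ let $\sigma$ be an outer maximizing selector for
$H\phi_l$, and let $\sigma$ be arbitrary outside $B_{N-1}$. Then
$L_{v_1,\sigma}\phi_l\ge\lambda_l\phi_l$ for all $v_1$. This holds on
$B_l\setminus B_{l-1}$ by the choice of $\sigma$, on $B_{l-1}$ by induction
and (P1), and elsewhere by (P1). If $\Lambda(i)>\epsilon$, take $\phi=\phi_l$,
where $\lambda_l$ is the largest grid point strictly below $\Lambda(i)$.
Finally, \eqref{lower} follows from Lemma \ref{verify}(a), or from $I_T\ge1$
when $\Lambda(i)\le\epsilon$.
\end{proof}

The following lemma takes the place of irreducibility.

\begin{lemma}\label{min}
There is $v_1^*\in\cS_1$ such that

{\rm(i)} $\pi_{ij}(v_1^*(i),v_2)=0$ for all $v_2\in V_2$ whenever
$\Lambda(j)>\Lambda(i)$;

{\rm(ii)} if $\phi\in\cF$ is a $\lambda$-subsolution of $H_{v_1^*}$, then
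$\lambda\le\Lambda$ on the support of $\phi$.
\end{lemma}

\begin{proof}
Let $\Gamma(i)$ be the compact set of those $v_1\in V_1$ that have property
(i) at the state $i$. Put $H_\Gamma f(i)=+\infty$ if $\Gamma(i)$ is empty. We
claim that
\begin{equation}\label{claim}
\begin{gathered}
\text{if $\lambda>\alpha$, no $\phi\in\cF$ supported in $\{\Lambda=\alpha\}$}\\
\text{satisfies $H_\Gamma\phi\ge\lambda\phi$ on its support.}
\end{gathered}
\end{equation}
Suppose that $\phi$ does, and let $B=\{\Lambda>\alpha\}$. By (P2), for each
$n$ there are $\lambda_n>\alpha$ and a finitely supported
$\lambda_n$-subsolution $\chi_n$ of $H$, possibly zero, with $\chi_n\ge n$ on
$B\cap\{1,\dots,n\}$. By the definition of $\Lambda$, its support lies in $B$.
Fix $i$ with $\phi(i)>0$, and let $v_1^n$ attain the outer minimum in
$H(\phi+\chi_n)(i)$. Since $\chi_n(i)=0$, for every $v_2$ we have
\[
H(\phi+\chi_n)(i)\ge L_{v_1^n,v_2}\phi(i)
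+n\sum_{j\in B,\ j\le n}\pi_{ij}(v_1^n,v_2).
\]
Along any subsequence on which the left side is bounded above, every limit
point of $v_1^n$ therefore lies in $\Gamma(i)$. It follows that
\[
\liminf_{n}H(\phi+\chi_n)(i)\ge H_\Gamma\phi(i)\ge\lambda\phi(i).
\]
On the support of $\chi_n$, (P1) gives
$H(\phi+\chi_n)\ge\lambda_n(\phi+\chi_n)$. So for large $n$ the function
$\phi+\chi_n$ is a subsolution of $H$ at the level
$\min\{\lambda_n,(\alpha+\lambda)/2\}>\alpha$. This contradicts
$\Lambda(i)=\alpha$ and proves \eqref{claim}. Taking $\phi=I_{\{i\}}$ shows
that every $\Gamma(i)$ is nonempty.

Split $\{1,\dots,n\}$ into the nonempty sets
$F_{n,\alpha}=\{i\le n:\Lambda(i)=\alpha\}$. By \eqref{claim}, alternative
(ii) of Lemma \ref{alt} holds on $F_{n,\alpha}$ with $\lambda=\alpha+1/n$.
Let $\xi_n(i)\in\Gamma(i)$ attain the minimum in that equation for $i\le n$,
and choose any $\xi_n(i)\in\Gamma(i)$ for $i>n$. The same equation holds for
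$H_{\xi_n}$. By Lemma \ref{alt}, $H_{\xi_n}$ has no nonzero
$(\alpha+1/n)$-subsolution supported in $F_{n,\alpha}$.

Let $v_1^*$ be the limit of a subsequence of $\xi_n$. It satisfies (i). Let
$\phi$ be as in (ii), let $\alpha$ be the least value of $\Lambda$ on its
support, and suppose $\lambda>\alpha$. By (i), the function
$\phi'=\phi I_{\{\Lambda=\alpha\}}$ is also a $\lambda$-subsolution of
$H_{v_1^*}$. Its support is finite. By continuity, $\phi'$ is then an
$(\alpha+1/n)$-subsolution of $H_{\xi_n}$, supported in $F_{n,\alpha}$, for
large $n$ in the subsequence. This is a contradiction.
\end{proof}

Fix $i$ and $\lambda>\Lambda(i)$. For $n\ge i$ let
$F_n=\{j\le n:\Lambda(j)\le\Lambda(i)\}$. By Lemmas \ref{alt} and \ref{min}
there is $f_n$, positive on $F_n$ and zero elsewhere, with
\begin{equation}\label{dirichlet}
H_{v_1^*}f_n+1=\lambda f_n\quad\text{on }F_n .
\end{equation}
Under $v_1^*$, the chain started at $i$ never leaves
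$\{\Lambda\le\Lambda(i)\}$, so $\tau_{F_n}\uparrow\infty$. Lemma
\ref{verify}(b) and \eqref{laplace} give
\begin{equation}\label{upper}
\sup_{v_2\in\cA_2}I_T^{v_1^*,v_2}(i)\le\lambda e^{\lambda T}\sup_nf_n(i).
\end{equation}
It remains to bound $f_n(i)$. We do this in two situations.

\begin{lemma}\label{bound}
If $\lambda>\max\{\kappa_*,\Lambda(i)\}$, then $\sup_nf_n(i)<\infty$. Hence
$\rho^{v_1^*,v_2}\le\max\{\kappa_*,\Lambda\}$ for all $v_2\in\cA_2$.
\end{lemma}

\begin{proof}
Take \eqref{L} with $\kappa<\lambda$, and let $m_n=\max(f_n/W)$. Suppose that
$m_n\to\infty$ along a subsequence. The function $g_n=f_n/m_n$ is at most $W$,
with equality at some $j_n\in F_n$. By (P1) and \eqref{dirichlet},
\[
(\lambda-\kappa)W(j_n)\le bI_C(j_n)+1/m_n .
\]
Thus $j_n\in C$ for large $n$. Along a further subsequence, $g_n$ converges on
$C$ to a nonzero function $g$. Let $a$ be the least positive value of $g$. Fix
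$\lambda'\in(\Lambda(i),\lambda)$, and choose $\epsilon>0$ with
\[
\epsilon\max_CW\le a/4,\qquad \epsilon b\le(\lambda-\lambda')a/2 .
\]
Let $\phi=(g_n-\epsilon W)^+$. For large $n$ we have
$1/m_n\le\epsilon(\lambda-\kappa)$. Also, on $C$, we have $\phi=0$ where $g=0$
and $\phi\ge a/2$ where $g>0$. At any state where $\phi>0$, (P1), \eqref{L}
and \eqref{dirichlet} give
\begin{align*}
H_{v_1^*}\phi&\ge H_{v_1^*}g_n-\epsilon(\kappa W+bI_C)
=\lambda\phi+\epsilon(\lambda-\kappa)W-\frac1{m_n}-\epsilon bI_C\\
&\ge\lambda\phi-\epsilon bI_C\ge\lambda'\phi .
\end{align*}
So $\phi\in\cF$ is a $\lambda'$-subsolution of $H_{v_1^*}$ supported in $F_n$.
This contradicts Lemma \ref{min}(ii). Hence $m_n$ is bounded. The last
assertion follows from \eqref{upper}.
\end{proof}

We call an irreducible game satisfying (A1) \emph{reversible} if, under each
stationary pair, the chain satisfies detailed balance for its invariant
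probability. Every irreducible birth-death game satisfying (A1) is reversible.

\begin{lemma}\label{rev}
In a reversible game, $\sup_nf_n(i)<\infty$ for every $\lambda>\Lambda(i)$.
\end{lemma}

\begin{proof}
Let $v^n=(v_1^*,v_2^n)$, where $v_2^n\in\cS_2$ attains the maximum in
\eqref{dirichlet}. Let $\mu_n$ be the invariant probability of this pair. The
restriction of the matrix $L_{v^n}$ to $F_n$ is self-adjoint on
$\ell^2(F_n,\mu_n)$. By the Perron-Frobenius theorem, its largest eigenvalue
$\alpha$ has a nonnegative eigenvector. Extended by zero, this vector is an
$\alpha$-subsolution of $H_{v_1^*}$, so $\alpha\le\Lambda(i)$ by Lemma
\ref{min}(ii). Since $(\lambda-L_{v^n})f_n=1$ on $F_n$,
\[
\mu_n(i)^{1/2}f_n(i)\le\|f_n\|_{\ell^2(\mu_n)}\le(\lambda-\Lambda(i))^{-1}.
\]
It suffices to show that $\inf_n\mu_n(i)>0$. Suppose not. By compactness and
Remark \ref{recurrent}, there is a subsequence along which $\mu_n(i)\to0$,
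$v^n\to v$, and $\mu_n(j)\ge2\delta/(b|C|)$ for a fixed $j\in C$. Choose a
path of positive $v$-rates from $j$ to $i$. For each of its steps $k\to k'$,
invariance gives $q_{k'}\mu_n(k')\ge\mu_n(k)\pi_{kk'}(v^n(k))$. Hence
$\liminf\mu_n(i)>0$, a contradiction.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{main1}
Assume {\rm(A2)}, which holds in particular under {\rm(A1)} with
$\|r\|_\infty\le2\delta$. Alternatively, assume that the game is reversible,
with an arbitrary bounded cost. Then:

{\rm(a)} The value is $\Lambda$, and there is a saddle point in
$\cS_1\times\cM_2$.

{\rm(b)} Player 2 has an $\epsilon$-optimal stationary strategy for each
$\epsilon>0$. In particular,
$\inf_{\cS_1}\sup_{\cS_2}\rho^{v_1,v_2}
=\sup_{\cS_2}\inf_{\cS_1}\rho^{v_1,v_2}=\Lambda$.

{\rm(c)} If $\psi(T,i)$ is the upper or the lower value of the game with
payoff $I_T^v(i)$, then $T^{-1}\ln\psi(T,i)\to\Lambda(i)$.
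\end{theorem}

\begin{proof}
Lemma \ref{bound} gives $\overline\rho\le\max\{\kappa_*,\Lambda\}$. So (A2)
implies that, for each $i$,
\begin{equation}\label{cases}
\Lambda(i)>\kappa_*\qquad\text{or}\qquad\Lambda(i)=\kappa_*=0 .
\end{equation}
Under either hypothesis, Lemma \ref{bound} or Lemma \ref{rev} now shows that
the right side of \eqref{upper} is finite for every $\lambda>\Lambda(i)$.
Together with \eqref{lower}, this shows that $\Lambda$ is the value and that
$v_1^*$ is optimal. It also proves (b) and (c).

Let $\sigma_n$ be the strategy of Lemma \ref{max} for $\epsilon=1/n$. Let
$v_2^*\in\cM_2$ use $\sigma_n$ during $(T_{n-1},T_n]$, where $T_0=0$. Given
$T_{n-1}$, Lemma \ref{verify}(a) with $t_0=T_{n-1}$ allows us to choose
$T_n\ge T_{n-1}+1$ so large that
\[
T_n^{-1}\ln I_{T_n}^{v_1,v_2^*}(i)\ge\Lambda(i)-2/n
\qquad\text{for all }i\le n,\ v_1\in\cA_1 .
\]
(The inequality is trivial if $\Lambda(i)\le1/n$.) Hence $v_2^*$ is optimal.
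\end{proof}

\begin{remark}\label{hide}
Here $\cM_2$ cannot be replaced by $\cS_2$, as a variant of the hide-or-run
game \cite{AHK} shows. Let $S=\{1,2\}$ and $U_1=U_2=\{0,1\}$. State 2 is
absorbing with cost $1$, while $\pi_{12}(u)=u_1u_2$ and
$r(1,u)=(1-u_1)(1-u_2)$. Since $S$ is finite, (A1) holds for every $\delta$.
Let player 2 give weight $p$ to action 1 at state 1. For $p>0$, this choice
shows that $\phi=(1,1+1/p)$ is a $(1-p)$-subsolution, so $\Lambda(1)=1$. But
player 1 holds this stationary strategy to $1-p$ if $p>0$, and to $0$ if
$p=0$.
\end{remark}

\section{Stationary Saddle Points and the HJI Equation}

In this section $r$ is bounded. We show that (A3) removes the obstruction in
Remark \ref{hide}. To avoid assuming continuity of $\Pi_vW$, we use a second,
smaller Lyapunov function.

\begin{lemma}\label{compact}
Let $\lambda>\kappa_*$.

{\rm(a)} There are $\kappa\in[0,\lambda)$, $s\in(0,1)$ and $W,b,C$ such that
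\eqref{L} holds both for $W$ and for $w=W^s$.

{\rm(b)} Let $\phi_n$ be nonzero $\lambda$-subsolutions of $\sup_vL_v$ that
vanish at infinity. After scaling and passing to a subsequence, $\phi_n$
converges pointwise to a nonzero $\psi$ with $0\le\psi\le w$. For each $i$,
$L_v\phi_n(i)\to L_v\psi(i)$ uniformly in $v$, so the limit is continuous in
$v$.
\end{lemma}

\begin{proof}
(a) Take \eqref{L} with a constant $\kappa_0<\lambda$. By concavity,
$\Pi_vW^s\le sW^{s-1}\Pi_vW$. Hence
$L_vw\le(\kappa_0+(1-s)\|r\|_\infty)w+bI_C$. Choose $s$ close to $1$.

(b) Scale $\phi_n$ so that $\max(\phi_n/w)=1$. By (P1) and $\lambda>\kappa$,
the maximum is attained in $C$. So a pointwise limit $\psi$ along a
subsequence is nonzero. For $k\ge i$, H\"older's inequality gives
\[
\sum_{j>k}\pi_{ij}(v)w(j)\le
\Big(\sum_{j\ne i}\pi_{ij}(v)W(j)\Big)^s\Big(\sum_{j>k}\pi_{ij}(v)\Big)^{1-s}.
\]
The first sum on the right is at most $(\kappa+q_i)W(i)+b$. The second tends
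to zero as $k\to\infty$, uniformly in $v$. The uniform convergence follows.
\end{proof}

\begin{lemma}\label{strict}
Let $\kappa,W,w$ be as in Lemma \ref{compact}{\rm(a)}, let $\lambda>\kappa$,
and let $v(\cdot)$ be an admissible pair.

{\rm(a)} If $\psi\ge0$, $\psi/w$ is bounded and $L_v\psi\ge\lambda\psi$ along
$v(\cdot)$, then $\rho^v\ge\lambda$ wherever $\psi>0$.

{\rm(b)} If $\psi>0$ and $L_v\psi\le\lambda\psi$ along $v(\cdot)$, then
$\rho^v\le\lambda$.

{\rm(c)} Suppose also that $v$ is stationary and irreducible, that $\psi/w$ is
bounded, and that $L_v\psi\ne\lambda\psi$ at some state. Then $\rho^v>\lambda$
in case {\rm(a)}, and $\rho^v<\lambda$ in case {\rm(b)}.
\end{lemma}

\begin{proof}
(a) The function $\phi=(\psi-\epsilon W)^+$ is bounded, because $s<1$. Where
it is positive,
\begin{equation}\label{minus}
L_v\phi-\lambda\phi\ge(L_v\psi-\lambda\psi)
+\epsilon(\lambda-\kappa)W-\epsilon bI_C .
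\end{equation}
As $\epsilon\downarrow0$, $\phi$ stays bounded away from zero on
$C\cap\{\psi>0\}$, and it vanishes on the rest of $C$. Hence
$L_v\phi\ge(\lambda-O(\epsilon))\phi$ along $v(\cdot)$. Apply Lemma
\ref{verify}(a).

(b) The function $f=\psi+\epsilon W$ satisfies
\begin{equation}\label{plus}
L_vf-\lambda f\le(L_v\psi-\lambda\psi)
-\epsilon(\lambda-\kappa)W+\epsilon bI_C .
\end{equation}
So $L_vf+\epsilon(\lambda-\kappa)\le(\lambda+\epsilon b/\min_C\psi)f$. Apply
Lemma \ref{verify}(b) to a multiple of $f$, let $F\uparrow S$, use
\eqref{laplace}, and let $\epsilon\downarrow0$.

(c) In case (a), raise $\psi$ slightly at a state $k$ where the inequality is
strict. The inequality is preserved, it stays strict wherever it was strict,
and it becomes strict at every state with a positive rate to $k$. By
irreducibility, finitely many such steps make it strict on $C$. For small
$\epsilon$, the right side of \eqref{minus} is then at least
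$\epsilon(\lambda-\kappa)W$. Since $\phi/W$ is bounded, $\phi$ is a nonzero
bounded subsolution at a level above $\lambda$. Lemma \ref{verify}(a) and (P3)
give $\rho^v>\lambda$.

In case (b), lower $\psi$ in the same way, keeping it positive. For small
$\epsilon$, the right side of \eqref{plus} is then at most
$-\epsilon(\lambda-\kappa)W$. Since $f/W$ is bounded,
$L_vf+\eta\le(\lambda-\eta)f$ for some $\eta\in(0,\lambda)$. Lemma
\ref{verify}(b) gives $\rho^v<\lambda$.
\end{proof}

The HJI equation of the ergodic game is
\begin{equation}\label{hji}
\rho\,\psi(i)=\min_{v_1\in V_1}\max_{v_2\in V_2}L_{v_1,v_2}\psi(i)
=\max_{v_2\in V_2}\min_{v_1\in V_1}L_{v_1,v_2}\psi(i),\qquad i\in S.
\end{equation}

\begin{theorem}\label{main2}
Let $r$ be bounded and assume {\rm(A2)}. This holds in particular under
{\rm(A1)} with $\|r\|_\infty\le2\delta$.

{\rm(a)} Under {\rm(A3)} there is a saddle point in $\cS_1\times\cS_2$.

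{\rm(b)} If the game is irreducible, the value is a constant $\rho$. If
$\rho>0$, then \eqref{hji} has a positive solution $\psi$, unique up to a
constant factor. A stationary strategy of player 1 (player 2) is then optimal
if and only if it is an outer minimizing (maximizing) selector in \eqref{hji}.

{\rm(c)} If the game is irreducible, {\rm(A1)} holds and $\rho=0$, then
$\psi=1$ solves \eqref{hji}, and its outer selectors form a saddle point.
\end{theorem}

\begin{proof}
(a) The strategy $v_1^*$ is optimal by Theorem \ref{main1}. Let $\sigma_n$ be
given by Lemma \ref{max} with $\epsilon=1/n$, and pass to a subsequence that
converges to some $\sigma\in\cS_2$. We show that $\sigma$ guarantees
$\Lambda(i)$ from each state $i$. This is trivial if $\Lambda(i)=0$, so by
\eqref{cases} we may assume $\Lambda(i)>\kappa_*$.

First fix $v_1\in\cS_1$ and $\lambda\in(\kappa_*,\Lambda(i))$. Let $D$ be the
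set of states accessible from $i$ under $(v_1,\sigma)$. For large $n$, Lemma
\ref{max} gives $\lambda$-subsolutions $\phi_n$ of $L_{v_1,\sigma_n}$ that
vanish at infinity and are positive at $i$. By (A3), the chain cannot leave
$D$ under $(v_1,\sigma_n)$. Hence $\phi_nI_D$ has the same properties. Lemma
\ref{compact} yields a nonzero $\psi$, supported in $D$, with $0\le\psi\le w$
and $L_{v_1,\sigma}\psi\ge\lambda\psi$. By Lemma \ref{strict}(a) and (P3),
$\rho^{v_1,\sigma}(i)\ge\lambda$. Therefore
$\rho^{v_1,\sigma}(i)\ge\Lambda(i)$ for all $v_1\in\cS_1$.

Now consider the game in which player 2 is frozen at $\sigma$. It inherits the
standing assumptions and \eqref{L}. Let $\Lambda'$ be its function $\Lambda$.
Lemma \ref{bound} for this game gives a stationary $v_1$ with
\[
\Lambda(i)\le\rho^{v_1,\sigma}(i)\le\max\{\kappa_*,\Lambda'(i)\}.
\]
So $\Lambda'(i)\ge\Lambda(i)$. By \eqref{lower} for the frozen game,
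$\rho^{v_1,\sigma}(i)\ge\Lambda(i)$ for every $v_1\in\cA_1$.

(b) By Lemma \ref{min}(i) and irreducibility, $\Lambda$ is a constant $\rho$.
Let $\rho>0$, so that $\rho>\kappa_*$. Choose $\lambda_n\uparrow\rho$ with
$\lambda_1>\kappa_*$, and $\lambda_n$-subsolutions of $H$ in $\cF$. Lemma
\ref{compact}, with $\lambda=\lambda_1$, gives a nonzero $\psi$ with
$0\le\psi\le w$ and $H\psi\ge\rho\psi$, such that $L_v\psi(i)$ is continuous
in $v$. Let $v_2^*$ be an outer maximizing selector for $H\psi$. Then
\[
L_{v_1^*,v_2^*}\psi\ge H\psi\ge\rho\psi .
\]
Since $\rho^{v_1^*,v_2^*}\le\rho$, Lemma \ref{strict}(c) forces equality
throughout. So $\psi$ solves \eqref{hji}, and $\psi>0$ by (P4).

Outer selectors are optimal by Lemma \ref{strict}(a) and (b). Suppose that
$v_1\in\cS_1$ is not an outer minimizing selector. Let $v_2(i)$ maximize
$L_{v_1(i),\,\cdot}\,\psi(i)$. Then $L_{v_1,v_2}\psi\ge\rho\psi$, strictly at
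some state. By Lemma \ref{strict}(c), $\rho^{v_1,v_2}>\rho$, so $v_1$ is not
optimal. The argument for player 2 is symmetric.

Let $\psi'$ be another positive solution, scaled so that $\psi'(1)=\psi(1)$.
Let $v_1'$ be an outer minimizing selector for $\psi'$, and put
$v=(v_1',v_2^*)$. Then $L_v\psi'\le\rho\psi'$ and $L_v\psi\ge\rho\psi$, and
$\rho^v\le\rho$ by Lemma \ref{strict}(b). The function $(\psi-\psi')^+\le w$
is a $\rho$-subsolution of $L_v$. By Lemma \ref{strict}(c) it is a solution.
It vanishes at state 1, so it is zero by (P4). Thus $\psi'-\psi\ge0$, and (P4)
applied to this difference gives $\psi'=\psi$.

(c) Let $v_2\in\cS_2$, and let $\mu>0$ be the invariant probability of
$(v_1^*,v_2)$ from Remark \ref{recurrent}. Jensen's inequality and the ergodic
theorem give
\[
0\ge\rho^{v_1^*,v_2}\ge\sum_j\mu(j)\,r(j,v_1^*(j),v_2(j)).
\]
Since $v_2$ is arbitrary, $H1=0$. Every outer minimizing selector makes the
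cost vanish identically, and every strategy of player 2 guarantees $0$.
\end{proof}

\begin{remark}\label{unbounded}
Boundedness of $r$ was used only in Lemma \ref{compact}(a). Suppose instead
that $\Pi_vW+p\,r(\cdot,v)W\le bI_C$ for all $v$, with $p>1$, $W\ge1$ and $C$
finite. Then that statement holds with $\kappa=0$ and $s=1/p$, by the same
concavity inequality. So Theorem \ref{main2} also covers such unbounded costs.
\end{remark}

\section{Optimality of the Small Cost Condition}

\begin{theorem}\label{sharp}
Let $K>2\delta>0$. There are irreducible games with bounded rates that satisfy
{\rm(A1)} with this $\delta$, whose cost depends only on the state and takes
the values $0$ and $K$, and that have the following properties.

{\rm(a)} In the first game each player has two actions, one state jumps to
every other state under all actions, and at every initial state
\[
\sup_{v_2\in\cS_2}\inf_{v_1\in\cS_1}\rho^{v_1,v_2}
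<\inf_{v_1\in\cS_1}\sup_{v_2\in\cS_2}\rho^{v_1,v_2}.
\]

{\rm(b)} In the second game $U_1=[0,1]$, player 2 has a single action, and no
strategy in $\cA_1$ is optimal.
\end{theorem}

The idea of (a) is as follows. Player 2 can force a high growth rate in two
ways: by the cost accumulated over complete excursions from a base state, or
by the cost accumulated part of the way through long excursions. In each of a
sequence of blocks he can prepare for either way, but a stationary strategy
cannot prepare for both.

\begin{proof}
Multiplying all rates and costs by a positive constant multiplies $\delta$,
$K$ and $\rho^v$ by that constant. So we may assume $K<1$. Fix
$\lambda_0\in(0,K-2\delta)$. For $0<\lambda<K$ put
\[
h_\lambda=\frac1{1+\lambda-K},\quad c_\lambda=\frac1{1+\lambda},\quad
h=h_{\lambda_0},\quad c=c_{\lambda_0},\quad g=\frac1{1-2\delta}.
\]
Then $\frac12<c<1<g<h$. Choose positive integers $l$ and then $m$ with
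\begin{equation}\label{lm}
hc^l<1,\qquad 4g^{m+l+2}\le ch^m,
\end{equation}
and put $\beta=1/(ch^m)\le1/4$.

Both games have a base state $o$ of cost $0$, and every other state is left at
total rate $1$. Let $\tau$ be the hitting time of $o$. For a stationary pair
and $j\ne o$, put
\[
R_\lambda(j)=E_j\big[e^{\int_0^\tau(r-\lambda)ds};\ \tau<\infty\big],\qquad
G_\lambda(j)=E_j\int_0^\tau e^{\int_0^t(r-\lambda)ds}\,dt .
\]
These do not depend on the rates out of $o$. For a standard exponential time
$\zeta$, both $Ee^{(r-\lambda)\zeta}$ and $E\int_0^\zeta e^{(r-\lambda)t}dt$
equal $h_\lambda$ if $r=K$, and $c_\lambda$ if $r=0$. Write
$q=\sum_{j\ne o}\pi_{oj}$. Splitting the path at its returns to $o$ gives
\begin{equation}\label{renewal}
Z_\lambda(o)=\frac{1+\sum_{j\ne o}\pi_{oj}G_\lambda(j)}{\lambda+q}
\sum_{k\ge0}\Big(\frac{\sum_{j\ne o}\pi_{oj}R_\lambda(j)}{\lambda+q}\Big)^k .
\end{equation}

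\smallskip
\emph{Step 1: the first game.} For $\lambda\le\lambda_0$ put
$d=\beta c_\lambda\ge h^{-m}$ and $z=dh_\lambda^m\ge1$. Both are equalities at
$\lambda_0$. By \eqref{lm} we can therefore fix $\lambda\in(0,\lambda_0)$ so
close to $\lambda_0$ that
\begin{equation}\label{gamma}
\gamma:=\max\Big\{d,\ \frac zh,\ \frac{z\,h_\lambda}{2^mh},\
z\,h_\lambda c_\lambda^l\Big\}<1 .
\end{equation}
In particular $h_\lambda c_\lambda^l<1$. Fix $N$ with $h^{-N}\le1/2$ and
$16\gamma^N/(1-\gamma)<\lambda/2$.

Each player has the actions $\sA$ and $\sB$. Besides $o$, for each $n\ge N$
there are a state $s_n$ and a finite block. Block $n$ consists of the states
$(n,k,x)$, with $1\le k\le mn$ and a marker $x\in\{*,\sA,\sB\}$, and a tail of
$(l+1)n$ further states. Its entrance is $e_n=(n,1,*)$. The cost is $K$ at the
states $(n,k,x)$ and at the first $n$ states of the tail. It is $0$ elsewhere.
The jumps are as follows.
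\begin{itemize}
\item At $(n,k,x)$ the marker is updated. If $x=*$ and the two players choose
the same action, the new marker $x'$ is that action. Otherwise $x'=x$. If
$k<mn$, the chain goes to $(n,k+1,x')$. If $k=mn$, it goes to $o$ when
$x'=\sA$, to the first tail state when $x'=\sB$, and to each of these with
probability $1/2$ when $x'=*$.
\item The tail is traversed in order, and its last state leads to $o$.
\item At $s_n$ only the action of player 1 matters. Under $\sB$ the chain goes
to $e_n$. Under $\sA$ it goes to $s_{n+1}$ with probability $\beta$, to $e_n$
with probability $h^{-n}$, and to $o$ otherwise.
\item For $j\ne o$, $\pi_{oj}=8h^{-mN}I_{\{s_N\}}(j)+\epsilon_j$. The numbers
$\epsilon_j>0$ are chosen in Step 3.
\end{itemize}
This game is irreducible. By (P3), $\rho^v$ is constant for each stationary
pair $v$.

For a stationary pair, let $y_n$ be the probability that the chain started at
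$e_n$ visits the tail before $o$. Then, at $\lambda$ and likewise at
$\lambda_0$,
\begin{equation}\label{block}
\begin{gathered}
R_\lambda(e_n)=h_\lambda^{mn}\big[1-y_n+y_n(h_\lambda c_\lambda^l)^n\big],\\
y_nh_\lambda^{(m+1)n}\le G_\lambda(e_n)
\le(m+l+1)\,n\,h_\lambda^{mn}\,(1+y_nh_\lambda^n).
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: the Lyapunov function.} Let $W(o)=1$. For $j$ in block $n$ let
$W(j)=ng^{k(j)}$, where $k(j)$ is the largest possible number of jumps from
$j$ to $o$. Let $W(s_n)=2g\xi^n$, where $\xi=2g^{m+l+1}$. The sublevel sets of
$W$ are finite.

A jump from a block state $j$ leads to a state where $W\le W(j)/g$. Also
$W(e_n)\le\xi^n$, and $2g\beta\xi\le1$ by \eqref{lm}. So under either action
the mean of $W$ after a jump from $s_n$ is at most
$2g\beta\xi^{n+1}+\xi^n\le W(s_n)/g$. Therefore
\[
\Pi_vW\le(g^{-1}-1)W=-2\delta W\quad\text{off }o .
\]
Thus (A1) holds with $C=\{o\}$, provided $\sum_j\epsilon_jW(j)<\infty$.

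\smallskip
\emph{Step 3: the stationary lower value is at most $\lambda$.} Fix
$v_2\in\cS_2$, and let $p_{nk}$ be the weight it gives to $\sA$ at $(n,k,*)$.
Let $n^*\le\infty$ be the first $n\ge N$ with $\prod_kp_{nk}\le2^{-mn}$.
Player 1 replies by using $\sA$ at $s_n$ and in block $n$ for $n<n^*$, and
$\sB$ everywhere else.

For $n<n^*$ the tail can be reached only if the marker stays $*$, which has
probability $\prod_k(1-p_{nk})$. Since $\prod_kp_{nk}(1-p_{nk})\le4^{-mn}$, we
get $y_n\le2^{-mn}$. For $n=n^*<\infty$ the tail can be avoided only if the
marker stays $*$, so $1-y_n\le\prod_kp_{nk}\le2^{-mn}$.

Each passage from $s_n$ to $s_{n+1}$ carries the factor $d$. By \eqref{block}
and \eqref{gamma},
\begin{align*}
d^n\big(1+h^{-n}R_\lambda(e_n)\big)&\le d^n+(z/h)^n\le2\gamma^n
&&(n<n^*),\\
d^nR_\lambda(e_n)&\le(2^{-m}z)^n+(zh_\lambda c_\lambda^l)^n\le2\gamma^n
&&(n=n^*).
\end{align*}
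Summing over the last state $s_n$ visited before $\tau$, we obtain
\begin{equation}\label{Rbound}
d^kR_\lambda(s_k)\le\frac{2\gamma^k}{1-\gamma}
\qquad\text{for all integers }k\in[N,n^*].
\end{equation}
If $n^*=\infty$, then $y_n\le2^{-mn}$ for all $n$, and in the same way
\begin{equation}\label{Gbound}
d^kG_\lambda(s_k)\le\sum_{n\ge k}d^n\big(1+h^{-n}G_\lambda(e_n)\big)
\le3(m+l+1)\sum_{n\ge1}n\gamma^n .
\end{equation}
If $j$ is a block state, or $j=s_k$ with $k\ge n^*$, the number of jumps from
$j$ to $o$ is bounded in terms of $j$ alone. Together with \eqref{Rbound} and
\eqref{Gbound}, this gives finite constants $M_j$, independent of $v_2$, such
that:
\begin{itemize}
\item $R_\lambda(j)\le M_j$ for all $j\ne o$;
\item $G_\lambda(j)\le M_j$, except possibly when $j=s_k$ with
$k<n^*<\infty$.
\end{itemize}
There are finitely many exceptional states. At each of them $G_\lambda$ is
finite, since $o$ is reached in a bounded number of jumps.

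Now choose $\epsilon_j>0$ with $\sum_j\epsilon_j(M_j+W(j))<\lambda/2$. This
choice does not depend on $v_2$. Then $\sum_j\pi_{oj}G_\lambda(j)<\infty$.
Since $h^{-mN}\le d^N$, \eqref{Rbound} gives
\[
\sum_{j\ne o}\pi_{oj}R_\lambda(j)\le\frac{16\gamma^N}{1-\gamma}
+\frac\lambda2<\lambda .
\]
By \eqref{renewal}, $Z_\lambda(o)<\infty$. So the reply of player 1 achieves
$\rho^{v_1,v_2}\le\lambda$. Note also that $q\le8\gamma^N+\lambda/2<1$, so the
rates are bounded.

\smallskip
\emph{Step 4: the stationary upper value is at least $\lambda_0$.} Fix
$v_1\in\cS_1$. Let $x_n$ be the weight it gives to $\sB$ at $s_n$. Put
$P_n=\prod_{N\le k<n}(1-x_k)$ and $P=\lim_nP_n$. At the level $\lambda_0$, the
path $s_N,\dots,s_n,e_n$ carries the factor
\[
h^{-m(n-N)}P_n\,c\,\big[x_n+(1-x_n)h^{-n}\big].
\]
If $P=0$, let player 2 always use $\sA$. Then $y_n\le1/2$ and
$\sum_nP_nx_n=1$. By \eqref{block},
\[
\pi_{os_N}R_{\lambda_0}(s_N)\ge
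8h^{-mN}\sum_{n\ge N}h^{-m(n-N)}P_n\,c\,x_n\,\frac{h^{mn}}2
=4c>2>\lambda_0+q .
\]
If $P>0$, let player 2 always use $\sB$. Then $y_n\ge1/2$, and
\[
G_{\lambda_0}(s_N)\ge\sum_{n\ge N}h^{-m(n-N)}P\,c\,h^{-n}\,
\frac{h^{(m+1)n}}2=\infty .
\]
In both cases $Z_{\lambda_0}(o)=\infty$ by \eqref{renewal}, so
$\rho^{v_1,v_2}\ge\lambda_0$ by \eqref{laplace}. Since $\lambda<\lambda_0$,
this proves (a).

\smallskip
\emph{Step 5: the second game.} We choose $N$ and $\lambda$ afresh. Take $N$
with $\sum_{n\ge N}(hc^l)^n<\lambda_0$. For each $n\ge N$ there is a path,
with first state $e_n$, made of $(m+1)n$ states of cost $K$ followed by
$l\cdot n$ states of cost $0$. It is traversed in order and then leads to $o$.
Player 1 acts only at $o$, where for $u\in[0,1]$
\[
\pi_{oe_n}(u)=h^{-(m+1-\eta_n(u))n},\qquad
\eta_n(u)=\max\{u,1-nu\}\in[0,1].
\]
There are no other jumps from $o$. Since $\pi_{oe_n}\le h^{-mn}$, the total
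rate is continuous in $u$. The game is irreducible. Define $W$ on the paths as
on the blocks in Step 2. Then (A1) holds, because
$\sum_nh^{-mn}ng^{(m+l+1)n}<\infty$ by \eqref{lm}. The relations \eqref{block}
hold with $y_n=1$ for all $\lambda\in(0,K)$.

Let $\lambda\in(\lambda_0,K)$. Choose $u>0$ so small that
$h^u(h_\lambda/h)^{m+1}<1$. Under this constant action,
\[
\sum_n\pi_{oe_n}R_\lambda(e_n)\le\sum_{n\ge N}(hc^l)^n<\lambda .
\]
Since $\eta_n(u)=u$ for large $n$, also
$\sum_n\pi_{oe_n}G_\lambda(e_n)<\infty$. By \eqref{renewal}, this action
achieves at most $\lambda$. Hence the value at $o$ is at most $\lambda_0$.

Now take any $v_1\in\cA_1$, with initial state $o$. Up to the first jump, it
coincides with a deterministic function $\nu(t)$ of time. The sets
$\{0\}\cup[\eta,1]$ increase to $[0,1]$ as $\eta\downarrow0$. So for some
$\eta\in(0,1)$,
\[
p:=\int_0^1\nu(t)\big(\{0\}\cup[\eta,1]\big)\,dt>0 .
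\]
On this set of actions, $\eta_n\ge\eta$ for every $n$. The probability that
the first jump occurs by time 1 and leads to $e_n$ is therefore at least
$e^{-q_o}p\,h^{-(m+1-\eta)n}$. By \eqref{block},
\[
Z_\lambda^{v_1}(o)\ge e^{-q_o-\lambda}\,p\sum_{n\ge N}
\big(h^\eta(h_\lambda/h)^{m+1}\big)^n .
\]
This series diverges for $\lambda$ slightly larger than $\lambda_0$. By
\eqref{laplace}, $\rho^{v_1}(o)>\lambda_0$. So $v_1$ is not optimal, which
proves (b).
\end{proof}

\section{Conclusions}

For a general risk parameter, the small cost condition
$\theta\|r\|_\infty<\delta/2$ of \cite{GKP} can be replaced by
$\theta\|r\|_\infty\le2\delta$, and by no weaker bound on
$\theta\|r\|_\infty$. The first example in Theorem \ref{sharp} satisfies the
additional hypotheses of \cite{GGPP}, so those hypotheses do not move the
threshold. Up to the threshold, irreducibility is not needed for a Markov
saddle point, and it can be weakened to (A3) for a stationary one.

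Two limitations remain. For unbounded costs, Theorem \ref{main1} applies under
the hypothesis of \cite{GGPP}, but we obtain an exactly optimal stationary
strategy for player 2 only with the margin $p>1$ of Remark \ref{unbounded}.
For reversible games with large cost, we obtain $\epsilon$-optimal stationary
strategies for player 2, and we do not claim exactly optimal ones.

\end{document}
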